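\documentclass[aps,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\mc}{\mathcal}
\newcommand{\ve}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}

\title{Worst-case optimal search of lattice mazes with a locally read memory of visited sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inhibition of return can be modeled with a very limited memory: a location is tagged automatically when it is visited, and the tag has no direction, has no time stamp, and cannot be removed. Kilpatrick and Poll built such a memory from two neural fields, found that it shortens search in a radial arm maze, and left open how it could guide search in two or more dimensions. We prove that it supports a worst-case optimal search of every finite maze in the lattice $\Z^d$. For each $d$, one fixed feedback law visits all $n$ sites and returns home in exactly $2(n-1)$ steps. The law reads the agent's heading, its position modulo a fixed period, the novelty of the current site, and the walls, tags, and home site within a fixed but large distance. Path integration is assumed exact. Linear search time survives any bounded blurring of the tags that does not cross walls. Some spatial structure is necessary. On unlabeled networks of degree at most five, where corridors are distinguished only by their cyclic order, every deterministic finite-state controller with the same memory and a bounded view misses a site of some network.
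\end{abstract}

\maketitle

\section{Introduction}

Animals often search places whose layout they do not know, such as burrows, thickets, and buildings~\cite{hills15}. Random search is a poor strategy in these places, since a random walker can need of order $n^2$ steps to cover a maze of $n$ sites. Behavior suggests that a record of earlier visits is used to do better. Rats avoid the arms of a maze they have already entered~\cite{olton77}, and gaze avoids recently inspected locations, an effect known as {\em inhibition of return (IOR)}~\cite{klein88,bays12}.

Kilpatrick and Poll proposed a circuit for this record~\cite{kilpatrick17}. A bump of activity in one neural field tracks position, and it leaves a pinned trail of persistent activity in a second field. In a reduced model of a radial arm maze, avoiding the trail halves the leading term of the mean search time. They also raised the problem of search in the plane and in multi-floor buildings, and conjectured that a planar searcher could steer toward nearby unexplored space. However, such a rule gives no guidance once the agent is surrounded by its own trail. The agent must then find its way back to unfinished territory, which may be arbitrarily far away. The trail does not say where that territory is, or in which direction a corridor was first walked.

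Classical maze methods solve this problem with marks that the searcher chooses. Depth-first search takes linear time if the entrance to each junction is marked~\cite{tarry95}. Later models use graded pheromone traces~\cite{wagner99}, designed labels~\cite{cohen08}, or directional flags~\cite{meyer26}. Without marks, no deterministic finite automaton can search every planar maze, even with a compass~\cite{budach78}, although two movable pebbles suffice~\cite{blum78}. The closest result we know is the ant-like algorithm of Gabriely and Rimon, which marks each site as it is covered~\cite{gabriely01}. It applies to planar regions made of $2\times2$ blocks, where a partly covered block shows the way back. We borrow that idea, but a general maze has no such spare width. Automata that leave indelible marks or traces in labyrinths were also studied by Nasyrov and Golovanov~\cite{nasyrov97}. We have not consulted those papers, and so claim no priority for planar traversability alone. We know of no earlier linear time bound for an automatically written trail in general mazes.

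We show that the trail is enough to match depth-first search in every finite lattice maze and in every dimension. The agent must perceive the walls and read its memory within a fixed distance, recognize its home site, and know its position modulo a fixed period. None of these requirements grows with the maze. The agent cannot choose what to write, but it can choose which sites to leave for later, and those sites serve as signposts. Where no signpost can be left, it takes a route that can be retraced from the walls alone. We also prove that the task is impossible for deterministic finite-state controllers on general unlabeled networks.

Section~\ref{model} describes the neural field and shows that, for suitable parameters, it stores exactly one bit per lattice site. Section~\ref{rooms} divides an arbitrary maze into small rooms that can be recognized locally. Section~\ref{search} constructs the feedback law and bounds its search time. Section~\ref{networks} proves the impossibility result for abstract networks.

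\section{Neural field model}
\label{model}

We use the two-layer model of Ref.~\cite{kilpatrick17} on $\R^d$, with lengths scaled so that the synaptic heterogeneity has period one. A {\em maze} is a finite connected subgraph $G$ of the nearest-neighbor lattice $\Z^d$, and missing edges are walls. The agent starts at a site called {\em home} and crosses one edge per unit time. Distances in a maze are measured along its edges.

\head{Position-encoding layer.} The first layer obeys
\begin{align}
u_t=-u+\left[w_u-v(t)\cdot\nabla w_u\right]*H(u-\theta_u), \label{pfield}
\end{align}
where $H$ is the Heaviside function and $v(t)$ is the velocity. We assume that for $v=0$ there is a stationary bump $U$ whose active region is a ball~\cite{amari77,owen07}. By rescaling $w_u$ we take its radius to be $b<1/2$. Substitution shows that $u=U(x-\Delta(t))$, with $\dot\Delta=v$, solves Eq.~(\ref{pfield}) exactly~\cite{zhang96}. We identify $\Delta(t)$ with the position of the agent.

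\head{Memory layer.} The second layer obeys
\begin{align}
q_t={}&-q+\int_{\R^d}w_q(x,y)H(q(y,t)-\theta_q)\,dy \nonumber\\
&+I_0\,J_\ve*H(u-\theta_u), \label{mfield}
\end{align}
where $J_\ve$ is the normalized Gaussian of width $\ve$, and
\begin{align*}
w_q(x,y)&=[1+\sigma h(y)]J_\ve(x-y),\\
h(y)&=\frac1d\sum_{i=1}^d\cos 2\pi y_i .
\end{align*}
Solutions are understood in time-integrated form, so $q$ is continuous. We set $q=0$ at $t=-1$ and let the agent rest at home until $t=0$.

\head{Lemma 1.} {\em Fix $0<\sigma<1$. There are $\theta_q$ and $I_0$ such that the following holds for all small $\ve$ and every lattice path. At each integer time $t\ge0$, a site $k\in\Z^d$ has $q(k,t)>\theta_q$ if and only if $k\in\{\Delta(0),\dots,\Delta(t)\}$.}

\pf Let $B_2$ be the closed Euclidean ball of radius $1/2$ about $k$, and let $h_2<1$ be the maximum of $h$ on its boundary. Choose a concentric closed ball $B_1$, of radius at most $b/2$, on which $h\ge h_1>h_2$. Take
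\begin{align*}
\frac{1+\sigma h_2}{2}<\theta_q<\frac{1+\sigma h_1}{2},\qquad I_0=\frac{2}{1-e^{-b/4}} .
\end{align*}
As $\ve\to0$, a Gaussian centered anywhere in either ball puts mass at least $1/2-o(1)$ in that ball. Also $h(y)\le h_2+2\pi|x-y|$ when $x\in B_2$ and $y\notin B_2$. Hence there is $\eta>0$ such that, for small $\ve$,
\begin{subequations}
\begin{align}
\int_{B_1}w_q(x,y)\,dy&>\theta_q, && x\in B_1, \label{on}\\
\int_{\R^d\setminus B_2}w_q(x,y)\,dy&<\theta_q-\eta, && x\in B_2. \label{off}
\end{align}
\end{subequations}

If $k$ has not been visited by time $t$, the agent has stayed at Euclidean distance at least one from it. The input on $B_2$ has then been less than $\eta$, for small $\ve$. By Eq.~(\ref{off}), there is no first time at which $q$ reaches $\theta_q$ in $B_2$.

During the last $b/4$ time units before the agent is at $k$, the bump covers $B_1$ with a margin of $b/4$. The input on $B_1$ is then at least $I_0/2$, so $q\ge1>\theta_q$ there on arrival. By Eq.~(\ref{on}), there is no later first time at which $q$ falls to $\theta_q$ in $B_1$. \done

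\head{Feedback control.} By Lemma 1, the memory layer supplies one bit per site, which is set by the first visit and never cleared. We close the loop with a law
\begin{align}
v(t)=\chi\big(\Delta(t)\bmod K,\ v(t-1),\ \nu(t),\ W(t)\big), \label{law}
\end{align}
evaluated at integer times, with $v(-1)=0$. Its value is a unit lattice vector or the command to stop. The novelty bit $\nu(t)$ says whether the current site was unvisited one step earlier. The window $W(t)$ shows the part of the maze within distance $r$ of the agent, in relative coordinates, with its memory bits and with home if it lies there. For fixed $d$, $K$, and $r$, the law $\chi$ is a finite table. The controller has no stack, counter, or map of its own.

\section{Partition into rooms}
\label{rooms}

Our construction uses only two properties of a finite connected graph $G$.
\begin{itemize}
\item[(G)] For some even $R\ge2$, every ball of radius $R$ has fewer than $2^{R/2-1}$ sites.
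\item[(L)] Sites carry labels from a finite ordered set, and distinct sites within distance $g=8R+2$ have distinct labels.
\end{itemize}
Every maze in $\Z^d$ satisfies (G) once $(2R+1)^d<2^{R/2-1}$. It satisfies (L) if we label sites by their position modulo $K=g+1$. We call an object {\em local} if its part near a site is determined by the labeled ball of some fixed radius about that site. The radius may depend only on $R$ and the label set.

\head{Lemma 2.} {\em Let $G$ have at least two sites and satisfy (G) and (L). There are a connected spanning subgraph $G'$, a partition of the sites into rooms, and a set of sites called terminals, all local, with the following properties.
\begin{itemize}
\item[(a)] Each room induces a tree of diameter at most $4R$ in $G'$. Two rooms are joined by at most one edge of $G'$.
\item[(b)] Each room contains at least two terminals, and they are leaves of its tree.
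\item[(c)] At most one edge of $G'$ leaves a room from any given terminal. Such an edge ends at a terminal.
\end{itemize}}

We prove the lemma in three steps. Local pruning of cycles and greedy selection by label are standard tools of distributed computing~\cite{li05,linial92}.

\head{Short cycles.} Order the edges by the pairs of labels at their ends. By (L), the edges of a cycle of length at most $g$ have distinct pairs. Delete every edge that is the largest on some such cycle, and call the result $G'$. This rule is local, and $G'$ has no cycle of length at most $g$. A minimum spanning tree never contains the strictly largest edge of a cycle, so $G'$ is connected.

\head{Doors and terminals.} Consider the edges of $G'$ whose ends both have degree two in $G'$. Go through them in order of their label pairs, and select each one that shares no end with an edge already selected. Adjacent edges have distinct pairs, and there are boundedly many pairs, so the selection is well defined and local. We call the selected edges {\em doors}.

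Remove the doors from $G'$ to obtain $G''$, which may be disconnected. The {\em terminals} are the sites of degree one in $G''$. These are the dead ends of $G'$ and the two ends of each door. The graph $G''$ has no isolated site. It also has no two adjacent sites of degree two, since the edge between them would have been selected.

We claim that for every edge $xy$ of $G''$, some path in $G''$ that starts with the step from $x$ to $y$ reaches a terminal within $R$ steps. If not, every such path shorter than $R$ can be continued. Of any two consecutive sites after $x$, one has degree at least three, so the number of paths at least doubles every two steps. There are then at least $2^{R/2-1}$ paths of length $R-1$. Their endpoints are distinct because there are no short cycles, and this contradicts (G).

It follows that every ball of radius $R$ in $G''$ contains two terminals. If its center is a terminal, apply the claim to the one edge there. Otherwise apply it to two different edges.

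\head{Rooms.} Choose, greedily by label, a maximal set of centers at mutual $G''$-distance greater than $2R$. Assign each site to its nearest center in $G''$, breaking ties in favor of the smaller label. The resulting classes are the rooms, and this construction is local too.

A room contains the $G''$-ball of radius $R$ about its center, and hence two terminals. Each of its sites is joined to the center by a shortest $G''$-path, which has length at most $2R$ and stays in the room. Any further edge of $G'$ inside a room, beyond a tree of such paths, would close a cycle of length at most $4R+1$. A second edge between two rooms would close one of length at most $8R+2$. This proves (a).

A room is connected in $G''$ and has at least two sites, so the single $G''$-edge of a terminal lies inside its room. The only other edge of $G'$ that a terminal can have is a door. This proves (b) and (c). \done

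\section{Memory-guided search}
\label{search}

\noindent{\bf Theorem 1.} {\em For every $d$ there are $K$, $r$, and a law of the form (\ref{law}) with the following property. In every maze in $\Z^d$ with $n$ sites, and from every home, the agent visits all sites and stops at home after exactly $2(n-1)$ steps. It reaches its $k$th new site within $2k$ steps.

The same holds for all finite connected graphs satisfying (G) and (L) with a given $R$ and label set. In that case the window shows the labels, and moves are specified by labels.}

\smallskip
By Lemma 1, the theorem applies to the neural field, Eqs.~(\ref{pfield}) and (\ref{mfield}), in closed loop with this law. To prove it, we first describe the route recursively, as if the agent had a stack. We then show that each move can be read from the arguments of Eq.~(\ref{law}). The case $n=1$ is trivial, so let $n\ge2$. The agent uses only edges of $G'$, and adjacency of rooms refers to $G'$.

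\head{Route through one room.} Order the neighbors of each site cyclically by label. In the tree of a room $X$, consider the walk that always leaves a site by the edge following the one on which it arrived. This closed {\em contour} uses every directed edge of $X$ once and meets every leaf once. It therefore puts the terminals of $X$ in a cyclic order.

Given an entrance site $e\in X$, start the contour at $e$ along the edge to its least-labeled neighbor in $X$. This is a depth-first traversal of $X$. Let $\ell$ be the last terminal other than $e$ that it meets. At each site on the path from $e$ to $\ell$, postpone the branch containing $\ell$ until all other branches have been traversed. The branches moved forward contain no terminals, so the order of the terminals is unchanged. We call the resulting traversal the {\em tour} of $X$ from $e$. It has three properties.
\begin{itemize}
\item[(T1)] The last site discovered is the terminal $\ell$. The tour then follows the direct path from $\ell$ back to $e$.
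\item[(T2)] If $e$ is a terminal, the terminals are discovered in cyclic order starting from $e$. In particular, $e$ is the successor of $\ell$.
\item[(T3)] As $e$ ranges over the terminals, the return paths in (T1) have no directed edge in common.
\end{itemize}
For (T3), note that the directed path from a terminal to its successor is contained in the stretch of the contour between them. Different stretches share no directed edge.

\head{Route through the maze.} Call a room {\em fresh} if none of its sites has been visited, {\em full} if all have, and {\em open} otherwise. The status of a room can be read from the memory bits.

To {\em search $X$ from $e$}, the agent follows the tour of $X$ from $e$. On first reaching each site $x$, including $e$, it examines the edges $xy$ that leave $X$, in order of the label of $y$. Let $Y$ be the room of $y$. The agent takes the edge exactly when
\begin{quote}
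$Y$ is fresh, and no room adjacent to $Y$, other than $X$, is open.
\end{quote}
In that case it steps to $y$, searches $Y$ from $y$, and steps back to $x$. We then call $X$ the {\em parent} of $Y$. The whole route is the search of the home room from home.

Each room is searched at most once, so the route is finite. A room is full when its search ends. Thus, while the agent is in $X$, only $X$ and its ancestors can be open.

Every room is searched. Otherwise, since $G'$ is connected, some room $Y$ stays fresh although a room adjacent to it is searched. Let $X$ be the first room adjacent to $Y$ to be entered. The ancestors of $X$ were entered earlier, so none of them is adjacent to $Y$. When the edge from $X$ to $Y$ is examined, it is therefore taken, which is a contradiction.

The trees of the rooms, together with the edges to parents, form a spanning tree of $G$. The route is a depth-first traversal of this tree, so it has $2(n-1)$ steps. On reaching its $k$th new site, it has used $k$ edges, each at most twice.

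\head{Local readout of the route.} Suppose the agent has just moved from $x^-$ to a site $x$ in the room $X$. Take $r$ large enough that the window determines $X$, the rooms within two adjacencies of $X$, and their status. We first recover the entrance $e$ and the edge to the parent.

If $X$ contains home, then $e$ is home and there is no parent. Suppose $X$ does not contain home. When $X$ was entered, no adjacent room other than its parent was open. The status of its ancestors has not changed since. Hence an open room adjacent to $X$ can only be the parent. If there is such a room, Lemma 2(a) identifies the edge to it, and hence $e$.

In the remaining case the parent is full, and the trail no longer distinguishes it from a finished room. By (T1), the agent left the parent from a terminal. By Lemma 2(c), $e$ is a terminal of $X$, and the edge to the parent is the only edge leaving $X$ from $e$. There are three possibilities.
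\begin{enumerate}
\item $X$ is open. By (T1) and (T2), its visited terminals form a nonempty proper arc of the cyclic order. This arc starts at $e$.
\item $X$ is full, and either $x$ is new or $x^-\notin X$. The agent has then just discovered the last site of $X$, or has returned to that site from a child. Thus $x=\ell$, and $e$ is the successor of $x$.
\item $X$ is full, $x$ is not new, and $x^-\in X$. The agent is then on the return path of (T1). By (T3), the directed edge from $x^-$ to $x$ determines $e$.
\end{enumerate}

Once $e$ is known, so is the tour, and it remains to find the agent's place in it. If $x^-\in X$, the directed edge just used occurs only once in the tour. If $x^-\notin X$ and $x$ is new, the search of $X$ is beginning. If $x^-\notin X$ and $x$ is not new, the agent has returned from a child, and it resumes with the next edge leaving $X$ from $x$. The initial time is recognized from $v(-1)=0$.

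In every case the remaining edges at $x$ can be tested within the window. If none is taken, the agent continues the tour. When the tour is over, it takes the edge to the parent, or stops if it is at home. The next move is therefore a function of the arguments of Eq.~(\ref{law}). This proves Theorem 1. \done

\head{Search time.} Suppose a target is placed at a uniformly random site and is detected when that site is visited. Averaging the bound $2k$ over $k=0,\dots,n-1$ gives
\begin{align}
\bar T\le n-1 \label{mean}
\end{align}
in every maze. For a radial maze with $N$ arms of length $L$ searched at unit speed, the leading IOR term in Ref.~\cite{kilpatrick17} is $L(N-1)$, which is close to the total length $NL$. Equation~(\ref{mean}) shows that this level of performance is available in all lattice mazes.

Neither bound can be improved asymptotically in the worst case when $d\ge2$, even by a searcher that has a map and unlimited memory. If the maze is a tree, a closed walk through all sites crosses every edge twice, so $2(n-1)$ is exactly optimal. If all sites of the tree lie within distance $D$ of home, reaching the $k$th new site takes at least $2k-D$ steps, so $\bar T\ge n-1-D$. A comb that spans a square, with home at an end of its spine, has $D\le2\sqrt n$.

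\head{Blurred memory.} Outside the regime of Lemma 1, a wide bump or a pinned front may activate sites that were never visited. Bounded errors of this kind cost only a constant factor, provided they do not cross walls.

\head{Corollary.} {\em Fix $d$ and an integer $\rho\ge0$. Suppose the memory reads one at visited sites and zero at sites whose maze distance from the trail exceeds $\rho$. Other readings are arbitrary and may change with time. Then a finite-state controller, with the inputs of Eq.~(\ref{law}) for suitable $K$ and $r$, visits every site of every maze in $\Z^d$ within $C(d,\rho)\,n$ steps.}

\pf Choose, greedily by position modulo $K$, a maximal set of centers at mutual maze distance greater than $2\rho$. Assign sites to their nearest centers as in Section~\ref{rooms}. The resulting cells are connected and have radius at most $2\rho$. Each contains the ball of radius $\rho$ about its center.

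Form the graph of adjacent cells. A ball of radius $R$ in it contains at most $[2(4\rho+1)R+1]^d$ cells, so (G) holds for some $R=R(d,\rho)$. Labeling each cell by its center modulo $K>(4\rho+1)g$ gives (L).

Let the agent run the law of Theorem 1 on this graph, and traverse each cell completely when it first enters it. The bit at the center of a cell then shows exactly whether that cell has been entered. Each step between cells takes boundedly many moves, all within the two cells, and needs only a bounded window and finitely many states. \done

\section{Failure on abstract networks}
\label{networks}

We now remove the spatial structure. An {\em abstract network} is a connected simple graph with a cyclic order on the edges at each site, and with no labels. A controller has a finite state set $S$ and a radius $r\ge1$. It sees the subgraph induced on the ball of radius $r$, up to isomorphism, with its cyclic orders, memory bits, home site, and the edge of arrival. It then deterministically updates its state, and either stops or makes a {\em turn}. The turn specifies the exit edge by its cyclic offset from the edge of arrival. At the start, any edge at home may be designated as the edge of arrival.

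If the agent could also choose to mark a site as finished, every finite network could be searched with $r=2$. It would step to an unvisited neighbor that has no other visited, unfinished neighbor. Failing that, it would mark its site and return to its one visited, unfinished neighbor. The next result is therefore due to the automatic writing of the trail.

\head{Theorem 2.} {\em For every such controller there is a finite abstract network of maximum degree five in which some site is never visited.}

\smallskip
As in classical traps for automata~\cite{rollik80,fraigniaud05}, we use the fact that a controller with a constant view moves periodically. Here we must also prevent it from leaving a signpost near the exit. We do this by making every site near the exit a cut vertex, so that it must be visited before the sites behind it.

\head{Periodic walks.} Let $\T$ be the infinite five-regular tree with cyclic orders. Its order-preserving automorphisms act simply transitively on directed edges. The view is always the same when all sites within distance $r$ are visited, have degree five, induce a tree, and do not include home. After at most $|S|$ steps with this view, a controller that has not stopped repeats one of finitely many periodic sequences of turns in $\Z_5$.

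A bi-infinite walk in $\T$ with periodic turns is shifted along itself by an automorphism. An automorphism of a tree either fixes a point or translates along a line~\cite{serre80}. Hence there are a constant $c$ and a finite set $\mc W$ of periodic sequences of nonzero turns with the following property. Each periodic walk of the controller either has diameter at most $c$, or stays within distance $c$ of a line whose turn sequence belongs to $\mc W$.

We regard the members of $\mc W$ up to shift and call them {\em types}. Walking backward along a line of type $w$ gives the reverse type, $\bar w_j=-w_{-j}$. We enlarge $\mc W$ to be closed under reversal. A {\em track} is a bi-infinite non-backtracking walk whose type is in $\mc W$, taken without orientation. Every connected five-regular network is covered by $\T$, so the preceding property holds in such a network too, with tracks in place of lines.

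\head{Closing the tracks.} Root $\T$ at a site $z$. The {\em depth} of a site is its distance from $z$ in $\T$. A {\em bridge} is an edge whose removal disconnects the network.

\head{Lemma 3.} {\em Given $\mc W$, $D$, and $r$, one can cut finitely many edges of $\T$ at depths greater than $D$, discard the subtrees below them, and join the loose ends in pairs, so that the resulting five-regular network $Z$ has the following properties.
\begin{itemize}
\item[(a)] It has no cycle of length at most $2r+1$.
\item[(b)] Every site is joined to one of its children by a bridge.
\item[(c)] For some $D_1>D$, all joined ends, and all tracks passing within distance $D$ of $z$, lie at depth at most $D_1$.
\end{itemize}}

\pf We build a finite family $\mc F$ of tracks in $\T$ and then join their ends. Give each track crossing an edge the type read in the downward direction there. The {\em load} of an edge is the number of tracks of $\mc F$ that cross it. An edge is {\em balanced} if these tracks can be split into pairs with mutually reverse types. An edge of load zero is balanced. Our first aim is to give every site a balanced edge to a child.

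Start with all tracks that meet the ball of radius $D$ about $z$. If the upper end of an edge lies in this ball, then $\mc F$ contains every track through that edge. The number with downward type $w$ is the least period of $w$, since each shift gives one track. The types $w$ and $\bar w$ have the same period. If $w=\bar w$, then $w_{m-j}=-w_j$ for some $m$ and all $j$. An odd period would give an index $j$ with $w_j=-w_j$, which is impossible for a nonzero element of $\Z_5$. The period is therefore even in this case. All these edges are thus balanced.

Now process the sites $x$ outside the ball in order of depth. When $x$ is reached, every track of $\mc F$ through $x$ uses the edge to its parent. Let $N$ be the load of that edge, and number the edges at $x$ cyclically as $0,\dots,4$, with $0$ leading to the parent. If some child edge has load zero, do nothing. Otherwise let $N_1,\dots,N_4\ge1$ be the child loads, and choose $i$ with $N_i$ least.

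For each track using edges $0$ and $i$, add to $\mc F$ its image under the rotation about $x$ by $i$ places. The image uses edges $i$ and $2i$, and $2i\ne0$ in $\Z_5$. The added tracks are distinct. They are also new, because their shallowest site is $x$. Each image descends edge $i$ with the reverse of the type of its original, so edge $i$ becomes balanced. Tracks added at later sites do not cross the child edges of $x$.

This process adds only finitely many tracks. After an addition at $x$, the two changed loads satisfy
\begin{align*}
2N_i\le N/2,\qquad N_{2i}+N_i\le N-2,
\end{align*}
and the other two child loads are also less than $N$. When nothing is added, the child loads sum to $N$. Along any downward ray outside the ball, the load is therefore nonincreasing. If it settled at a value of two or more, two distinct tracks would share a ray. This cannot happen, since two periodic turn sequences that agree on a half-line agree everywhere. By K\"onig's lemma, only finitely many edges have load at least two, so only finitely many additions are made.

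Give each end of a track in $\mc F$ the type read toward that end. A track crossing an edge has one end below it. A track lying wholly below the edge has two ends there, with mutually reverse types. Thus the ends below a balanced edge can be split into pairs of reverse types, and so can the set of all ends.

Work upward from a depth at which all ends have separated. At each site, form as many reverse pairs as possible from the unpaired ends below it. This pairs all the ends, and no pair is separated by a balanced edge.

For each pair, cut one edge far out on each of its two rays, discard the subtrees below the cuts, and join the loose ends. Moving outward on the first ray and inward on the second gives the same type. By sliding the second cut by less than one period, we can make the two turn sequences fit together. Each track of $\mc F$ now continues along another at both ends, so it becomes a closed walk in a finite part of $Z$. A track of $Z$ that passes within distance $D$ of $z$ has the same edge and turn sequence there as some member of $\mc F$. It is therefore one of these closed walks, which proves (c).

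Every cycle uses a joined edge and must then run far up a ray. This gives (a) if the cuts are deep enough. No joined edge connects the two sides of a surviving balanced edge, so every such edge is a bridge. This gives (b). \done

\head{The trap.} Apply Lemma 3 with $D=r+c$, and set
\begin{align*}
D_2=D_1+c+r+|S|+2 .
\end{align*}
Delete from $Z$ all sites deeper than $D_2$. Delete also one bridge at $z$, together with the part below it. Take two copies of the result, and join both roots to a new site, which is home. This finite network has maximum degree five.

Suppose the agent visits every site, and consider the first moment at which one copy has been completely visited. By Lemma 3(b), each site of that copy with depth less than $D_2$ separates another of its sites from home. It cannot be the last one visited, so the agent is at depth $D_2$. The other copy is unfinished, so the agent must later return to $z$.

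Let $t_2$ be the first subsequent time at which it is within distance $r$ of $z$. Let $t_1$ be the last time before $t_2$ at which its depth is at least $D_2-r$. The view is constant for $t_1<t<t_2$. From time $t_1+|S|+1$ until $t_2$, the agent therefore follows one of its periodic walks in $Z$. At the start of this interval its depth is at least
\begin{align*}
D_2-r-|S|-1>D_1+c .
\end{align*}
The walk comes within distance $r$ of $z$, so its diameter exceeds $c$. It must then stay within distance $c$ of a track, and that track passes within distance $r+c$ of $z$. By Lemma 3(c), the whole walk has depth at most $D_1+c$. This contradiction proves Theorem 2. \done

\section{Discussion}

We have shown that the memory proposed in Ref.~\cite{kilpatrick17} can guide a complete search of every finite lattice maze, at the best possible worst-case cost, using a feedback law of fixed size. No directional tags, time stamps, or erasures are needed. Slow growth of Euclidean space is what makes the construction work: after short cycles are ignored, every site is near a dead end or a narrow corridor. A postponed terminal marks an unfinished room. A fixed cyclic rule for choosing the last exit lets the agent retrace its path through rooms that have no such mark left.

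The resulting behavior differs from steering toward whatever is new. The agent sometimes declines an unvisited neighbor so that it can enter that region later from another side. It also turns consistently when it retreats through exhausted territory. Both features could be looked for in animals searching mazes with loops, which the radial arm maze does not have.

Several restrictions remain. The window radius is independent of the maze, but our construction makes it very large, and the agent must perceive walls throughout the window, including around corners. We do not know whether sensing walls only by contact would suffice. We have assumed exact path integration, and we have given the feedback as a finite table rather than a biophysical circuit. Finally, Theorem 2 concerns deterministic controllers, and it removes both the growth bound (G) and the labels (L). Whether either property alone is enough, on networks of bounded degree, remains open.

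\end{document}
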